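# Recovery of Gene Expression Networks by Counting Families when Every Gene Has Its Own Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic perturbations can separate regulatory networks that expression data alone cannot distinguish. The "Recovery" Theorem of Logsdon and Mezey makes this precise for linear Gaussian networks with independent errors in which every gene has a locus acting directly on that gene alone. Any network that generates the same set of distributions differs from the true one only by a reversal of cycles, and all such networks can be read from the gene–locus block of the precision matrix. Here we give a short, self-contained proof. We compute the zero pattern of a column of the precision matrix in two ways, and then use the fact that $p$ disjoint non-empty subsets of a $p$-element set are singletons. The orthogonal transformations on which earlier arguments rest are not needed. The proof allows arbitrary cycles and arbitrary additional loci, and assumes nothing about the perturbations of the competing network. It also shows that, under the same hypothesis, the moral graph alone determines the equivalence class.

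## Author Summary

Call a gene together with its direct causes a *family*. A network on $p$ genes has $p$ families. If a locus belongs to only one family, its neighbors in the undirected interaction network are exactly the other members of that family. When every family has such a locus, any equivalent network must use the same $p$ families. All it can change is which member of each family is the regulated gene, and such a change is possible only around a feedback loop.

## Introduction

Directed networks with conflicting biological interpretations can describe the same distributions of gene expression. Expression quantitative trait loci (eQTL) reduce this ambiguity by acting as natural perturbations [1,2]. Logsdon and Mezey [1] showed that, in the linear Gaussian model, one private locus per gene determines an acyclic network uniquely and a cyclic network up to reversal of cycles. If the target of each private locus is also known, the cyclic network is unique too. These results are their Theorem 2, "Recovery" Theorem and Lemma.

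The difficulty is that a competing network is not assumed to have private loci. The proof in [1] handles this by relating two parametrizations through a linear transformation, showing that the transformation is orthogonal, and then showing that it is a signed permutation. The later general theory of Ghassami et al. [3] also works with orthogonal transformations, which it decomposes into Givens rotations. Identifiability results for conditional acyclic models [4] and for cyclic models with known instruments (reviewed in [5]) take the targets of the perturbations as given, so they do not face this difficulty.

Our proof compares the two networks directly through their families. Its ingredients have precedents. The identity that reads a gene's parents from one column of the precision matrix is from [1], which also remarks that moralization reveals the parents in the acyclic case. The counting step is the one used to prove uniqueness of a minimum edge clique cover by Deligeorgaki et al. [6, Lemma 2.3.5], and Kim and Zhou [7] use a related clique argument in factor analysis. The link between cycle reversal and equivalence goes back to Richardson [8], and its description by admissible permutations appears in Lacerda et al. [9]. Our contribution is to observe that the column identity and the count together prove the whole theorem, cycles included, so that the transformation can be dropped. No result from these papers is assumed below.

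## Results

### The gene expression network model

Following [1], expression levels $\mathbf Y$ of $p$ genes and genotypes $\mathbf X$ at $m$ loci satisfy

$$\mathbf Y\Lambda=\mathbf X B+\mathbf E. \tag{1}$$

Here $\Lambda$ is invertible with unit diagonal, and the rows of $\mathbf E$ are independent $N(0,R)$ given $\mathbf X$, with $R$ diagonal and positive definite. The edges of the network are the non-zero entries of $B$ and the non-zero off-diagonal entries of $\Lambda$, directed from row to column. A locus is *private* to a gene if that gene is its only child.

### The recovery procedure

Suppose that every gene has a private locus. In the **Methods** we prove that the following steps, applied to the exact precision matrix $\Sigma$, list the regulatory matrices of all equivalent networks. The steps require the set of private loci but not their targets.

**Step 1: Selection of columns.** From the gene–locus block $\Sigma_{yx}$, keep $p$ columns, those of one private locus per gene.

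**Step 2: Ordering.** Arrange these columns in any order that leaves no zero on the diagonal.

**Step 3: Scaling.** Divide each column by its diagonal entry.

For example, take the cycle $y_1\to y_2\to y_3\to y_1$ with private loci $x_i\to y_i$. Its families are $\{x_1,y_1,y_3\}$, $\{x_2,y_2,y_1\}$ and $\{x_3,y_3,y_2\}$, and Step 1 gives the pattern

$$\begin{pmatrix} *&*&0\\ 0&*&*\\ *&0&* \end{pmatrix}.$$

Two orders pass Step 2. The order $(x_1,x_2,x_3)$ returns the original network. The order $(x_2,x_3,x_1)$ returns the reversed cycle, with $x_2\to y_1$, $x_3\to y_2$ and $x_1\to y_3$.

## Discussion

To show that an equivalent network is a permutation of the true one, the argument in [1] needs four things:

1. A matrix $A$ with $\Gamma_1A=\Gamma_2$ exists whenever two parameter matrices give the same $\Sigma$. This standard fact is used there without proof.
2. The matrix $A$ is orthogonal. This is their Theorem 1, proved by inverting $\Gamma_1^{\mathsf T}\Gamma_1$.
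3. The block of $\Gamma_2$ in the rows of the private loci is a permuted diagonal matrix. This is argued by letting its free entries vary.
4. Solving for $A$ from that block shows that $A$ is a signed permutation, which carries the conclusion over to the gene rows.

Our proof removes the first, second and fourth. The third has a counterpart, which is one explicit choice of positive weights followed by a count. The saving comes from applying the count to entire columns of $\Sigma$, whereas the third step uses only the locus–locus block. An entire column already displays an entire family, so nothing remains to be carried over to the genes. No rank, inverse or genericity argument is involved.

The same count clarifies the role of the model assumptions. In [1], the moralization argument is offered for acyclic graphs, and cyclic graphs are treated through normality and linearity. The Corollary below shows that, given a private locus for each gene, the restriction to cycle reversals is a fact about moral graphs. The linear model serves to expose that graph, to show that every reversal is attained, and to recover the weights.

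Like the original theorem, these statements concern the population matrix $\Sigma$. They do not address its estimation from a finite sample.

## Methods

### The network model

A *network* $G$ is a directed graph on the genes $y_1,\dots,y_p$ and the $m$ loci, with no self-loops and no edges into loci. Cycles, including those of length two, are allowed. The *family* of $y_i$ is

$$F_i=\{y_i\}\cup pa(y_i),$$

where $pa(y_i)$ is the set of parents of $y_i$. Specifying a network is the same as specifying $p$ sets of nodes with $y_i\in F_i$.

As in [1], collect the parameters of Equation (1) in

$$\Gamma=\begin{bmatrix}\Lambda\\ B\end{bmatrix}R^{-1/2}.$$

A *parametrization* of $G$ is thus a real matrix $\Gamma$, with one row per node and $p$ columns, such that column $i$ has support (set of non-zero positions) $F_i$, each $\Gamma_{y_i,i}$ is positive, and the gene rows form an invertible matrix. Dividing column $i$ by $\Gamma_{y_i,i}=R_{ii}^{-1/2}$ returns $\Lambda$ and $B$.

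### Likelihood and equivalence

A parametrization *generates* the matrix $\Sigma=\Gamma\Gamma^{\mathsf T}$, called the full precision matrix in [1]. Its entries are

$$\Sigma_{u,v}=\sum_{k=1}^{p}\Gamma_{u,k}\,\Gamma_{v,k}. \tag{2}$$

This matrix encodes the likelihood, since the conditional density of an expression vector $y$ given genotypes $x$ is proportional to $\exp\{-\tfrac12(y,-x)\Sigma(y,-x)^{\mathsf T}\}$.

**Definition of equivalence [1]:** Two networks on the same nodes are *equivalent* if they generate the same set of matrices $\Sigma$.

Call a permutation $\pi$ of $\{1,\dots,p\}$ *admissible* for $G$ if $y_{\pi(i)}\in F_i$ for every $i$. For such $\pi$, let $G^\pi$ be the network in which $F_i$ is the family of $y_{\pi(i)}$.

### "Recovery" theorem

The following statement contains both Theorem 2 and the "Recovery" Theorem of [1]. Their hypothesis is that some $p$ rows of $B$ form a non-singular diagonal matrix up to a signed permutation, which says exactly that every gene has a private locus.

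**"Recovery" Theorem:** *Let $G$ be a network in which each gene $y_i$ has a private locus $x_i$. Any other loci may act arbitrarily.*

*(a) The networks equivalent to $G$ are exactly the networks $G^\pi$ with $\pi$ admissible.*

*(b) These networks correspond one-to-one to the sets of vertex-disjoint directed cycles of $G$, and each contains the corresponding cycles reversed. In particular, an acyclic $G$ is equivalent to no other network, acyclic or cyclic.*

*(c) Let $\Sigma$ be any matrix generated by $G$. Placing column $x_i$ of $\Sigma_{yx}$ in position $\pi(i)$, for each $i$, gives a square matrix with no zero on its diagonal exactly when the permutation $\pi$ is admissible. Scaling its columns to unit diagonal then gives the matrix $\Lambda$ of a parametrization of $G^\pi$ that generates $\Sigma$.*

**Proof of the "Recovery" Theorem:** Let $\Gamma$ be any parametrization of $G$. The locus $x_i$ lies in $F_i$ and in no other family, so Equation (2) reduces to one term:

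$$\Sigma_{v,x_i}=\Gamma_{v,i}\,\Gamma_{x_i,i}\quad\text{for every node } v. \tag{3}$$

Hence column $x_i$ of $\Sigma$ is a non-zero multiple of column $i$ of $\Gamma$, and has support $F_i$.

(a) Let $G'$, with families $F'_1,\dots,F'_p$, be equivalent to $G$. Parametrize $G'$ by putting $1$ in each position $(y_k,k)$ and $\varepsilon>0$ on each edge, with $\varepsilon$ small enough that the gene rows are invertible. By equivalence, the resulting $\Sigma$ is also generated by $G$, so its column $x_i$ has support $F_i$. Computed from $G'$, the sum in Equation (2) has no negative terms, so $\Sigma_{v,x_i}\ne0$ exactly when some family of $G'$ contains both $v$ and $x_i$. Therefore

$$F_i=\bigcup_{k\in K_i}F'_k,\qquad\text{where } K_i=\{k: x_i\in F'_k\}. \tag{4}$$

Each $K_i$ is non-empty because $F_i$ is. The $K_i$ are disjoint, because $k\in K_i\cap K_j$ gives $x_j\in F'_k\subseteq F_i$ and hence $j=i$. Being $p$ disjoint non-empty subsets of $\{1,\dots,p\}$, they are singletons: $K_i=\{\pi(i)\}$ for a permutation $\pi$. Equation (4) now reads $F_i=F'_{\pi(i)}$. This set contains $y_{\pi(i)}$, so $\pi$ is admissible and $G'=G^\pi$.

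Conversely, let $\pi$ be admissible. In any parametrization of $G$, move column $i$ to position $\pi(i)$, and choose its sign so that its non-zero entry in row $y_{\pi(i)}$ is positive. The result parametrizes $G^\pi$, and the sum in Equation (2) is unchanged. The same operation with $\pi^{-1}$ leads from $G^\pi$ back to $G$, so the two networks are equivalent.

(b) Admissibility says that $y_{\pi(i)}\to y_i$ is an edge of $G$ whenever $\pi(i)\neq i$. By the cycle decomposition of a permutation, an admissible $\pi$ is therefore the same as a set of vertex-disjoint directed cycles, with each gene on a cycle sent to its predecessor. In $G^\pi$ these edges appear reversed, because $y_i$ belongs to $F_i$, now the family of $y_{\pi(i)}$. Distinct permutations give distinct networks, because the only child of $x_i$ in $G^\pi$ is $y_{\pi(i)}$.

(c) The diagonal entry in position $\pi(i)$ is $\Sigma_{y_{\pi(i)},x_i}$, which by Equation (3) is non-zero exactly when $y_{\pi(i)}\in F_i$. Again by Equation (3), the reordered columns are non-zero multiples of the gene parts of the columns of the parametrization of $G^\pi$ built in (a). Scaling them to unit diagonal therefore gives its $\Lambda$. ∎

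The final result of [1] follows at once.

**Lemma:** *Under the hypothesis of the theorem, $G$ is the only network in its equivalence class that contains all the edges $x_i\to y_i$.*

**Proof of the Lemma:** The only child of $x_i$ in $G^\pi$ is $y_{\pi(i)}$, so these edges force $\pi$ to be the identity. ∎

This completes the proof of the results of [1]. Equivalence entered the counting argument only through Equation (4), so weaker assumptions give the same conclusion. The *moral graph* of a network joins two distinct nodes when they share a family. Say that a parametrization has *no cancellation* if $\Sigma_{u,v}\neq0$ whenever $u$ and $v$ share a family.

**Corollary:** *Let every gene of $G$ have a private locus, and let $G'$ be any network on the same nodes. Suppose that either (i) $G'$ has the same moral graph as $G$, or (ii) a single matrix $\Sigma$ generated by $G$ is also generated by $G'$ with no cancellation. Then $G'=G^\pi$ for an admissible $\pi$, and so $G'$ is equivalent to $G$.*

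**Proof of the Corollary:** In case (i), $x_i$ is adjacent to $y_i$, so it lies in some family of $G'$. Both sides of Equation (4) then consist of $x_i$ and its neighbors in the common moral graph. In case (ii), both sides are the support of column $x_i$ of $\Sigma$. The count following Equation (4) applies unchanged. ∎

The condition on cancellation in (ii) cannot be omitted. Take two genes whose only edges come from their private loci, and let both blocks of $\Gamma$ be the identity. Replacing both blocks by $\frac1{\sqrt2}\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ gives the same $\Sigma$ from the network with every possible edge.
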